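\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vv}{{\bm v}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The optimal gap of variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the variational gap can be made with $N$ evaluations of a model and its gradient, when the posterior is log-concave and well conditioned. The answer is $\gE/N$, up to constants that depend only on the conditioning, where $\gE$ is a squared Sobolev seminorm of the \emph{log} likelihood ratio. The upper bound holds for every $N\geq1$ and does not depend on the dimension. The matching lower bound holds in high dimension for every unbiased estimator of the marginal likelihood, however adaptive. In comparison, averaging likelihood ratios of Gaussian proposals can require $e^{\Omega(\gE)}$ samples to halve the gap, however the samples are correlated.
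\end{abstract}

\section{Introduction}

Consider a model $p(\vv,h)$ with an observation $\vv$ and a latent variable $h\in\R^d$. Any random variable $X>0$ with $\E X\leq p(\vv)$ gives a variational lower bound
$$\log p(\vv)\geq\E[\log X],$$
and the difference between the two sides is its \emph{gap}. A single likelihood ratio $X=p(\vv,h)/q(h)$ with $h\sim q$ gives the \emph{evidence lower bound} (ELBO). An average of $K$ ratios gives the importance weighted bound of \citet{burda}.

Under moment conditions, the gap of the average is asymptotic to $\Var(X)/(2p(\vv)^2)$ \citep{maddison,domke}. \citet{note} bound the gap non-asymptotically by the standard deviations of $X$ and $\log X$, once the former is below $p(\vv)$. Their motivation is to tighten the bound by correlating the samples \citep{klys,wu,hiwae}. However, the variance of the ratio can be exponential in that of its logarithm, and correlation does not repair this. Suppose the posterior $\pi$ is a product of $d$ copies of a non-Gaussian density, and let $\varrho<1$ be the supremum of the Hellinger affinity between this density and a Gaussian. The conditionals of a Gaussian $q_j$ are Gaussian, so $\int\sqrt{\pi q_j}\leq\varrho^d$. Hence, for any joint proposal with Gaussian marginals $q_1,\dots,q_K$, the average of the ratios satisfies $\E\sqrt{X/p(\vv)}\leq\sqrt K\varrho^d$. By Jensen's inequality, its gap is at least $2d\log(1/\varrho)-\log K$.

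Annealing does better. Its gap is of order $1/K$ with $K$ \emph{exact} transitions \citep{neal,grosse}, but these are not available at unit cost. Differentiable versions use unadjusted steps instead \citep{geffner,dais}, and \citet{dais} obtain the slower rate $1/\sqrt K$ already for Gaussian posteriors. For the related problem of estimating $\log p(\vv)$ within $\eps$, \citet{ge} show for well-conditioned log-concave posteriors that $\widetilde O(d^{4/3}/\eps^2)$ evaluations suffice and that $d^{1-o(1)}/\eps^{2-o(1)}$ are necessary. The cost of one posterior sample has since fallen to $\widetilde O(d^{1/5})$ \citep{cloud} and to $d^{o(1)}$ evaluations \citep{openai,guo}. This speeds up annealing, but the cost per sample must still grow with $d$ \citep{openai}. Moreover, an accurate estimate is not yet a variational bound. The constraint $\E X\leq p(\vv)$ requires an overshoot of $\log X$ by $s$ to have probability at most $e^{-s}$, also when the budget is too small for any estimator to be accurate.

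We ask for the best gap that \emph{any} estimator can achieve with a given budget. Start from a Gaussian approximation $q$, and choose coordinates in which $q=\gN(0,I)$. Write
$$V(h):=-\log p(\vv,h),\qquad\Psi(h):=-\log\frac{p(\vv,h)}{q(h)}.$$
Let $\gC(d,\kappa,\gE)$ be the class of models with $V\in C^2(\R^d)$ and
\begin{equation}\label{eq:class}
\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad
\E_\pi\big[\,|\nabla\Psi|^2+\|\nabla^2\Psi\|^2\,\big]\leq\gE,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. The expectation measures the dispersion of the log likelihood ratio. For a Gaussian posterior it is comparable to $\Var_q(\Psi)$. It is at most $2\kappa^3d$ whenever $q$ is centered at the mode, and it can be much smaller.

An \emph{evaluation} returns $V$ and $\nabla V$ at one point. An \emph{estimator with budget $N$} is a randomized adaptive algorithm that is given $d,\kappa,\gE$, makes at most $N$ evaluations in expectation on each model of the class, and returns $X>0$. We call it \emph{valid} if $\E X\leq p(\vv)$ throughout the class, and \emph{unbiased} if equality holds.

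\begin{theorem}\label{thm:main}
Fix $\kappa>1$.
\begin{enumerate}
\item[(a)] There is $C=C(\kappa)$ such that for all $d\geq1$, $\gE>0$ and $N\geq1$, some unbiased estimator with budget $N$ satisfies
$$\log p(\vv)-\E[\log X]\leq C\,\gE/N\qquad\text{on all of }\gC(d,\kappa,\gE).$$
The same holds for a valid estimator that never makes more than $N$ evaluations.
\item[(b)] For each integer $k\geq2$ there are $c,d_0>0$, depending only on $\kappa$ and $k$, such that if $d\geq d_0$, $0<\gE\leq d$ and $1\leq N\leq d^{k-1}$, then every valid estimator with budget $N$ satisfies
$$\log p(\vv)-\E[\log X]\geq c\,\gE/N\qquad\text{for some model in }\gC(d,\kappa,\gE).$$
\end{enumerate}
\end{theorem}

Taking $k=2$ and $d$ large shows that the optimal dimension-free gap is of order $\gE/N$ for all $\gE$ and $N$.\footnote{We do not optimize the dependence on $\kappa$, and we leave open whether $\gE$ can be replaced by $\Var_q(\Psi)$ for non-Gaussian posteriors.} For comparison, when $\pi=\gN(m,I)$ and $\gE=|m|^2$, the importance weighted gap is asymptotic to $(e^{\gE}-1)/(2N)$.

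Our estimator draws only one approximate sample from $\pi$ itself, and estimates the posterior density at that point, as in \citet{chib}. It uses the expression of a log density as an integrated denoising error \citep{follmer,hlc,kong}, and multilevel Monte Carlo \citep{giles,giles2}, which \citet{ge} also use. The new step is Proposition~\ref{prop:level}. At a posterior sample, the denoising error is insensitive to first order to errors in the denoiser. We show that this holds on the scale of exponential moments, even though all terms share that one sample. Most of the work can then be done by crude chains of constant length.

\section{Writing the evidence via one posterior sample}\label{sec:identity}

In this section and the next, the model satisfies \eqref{eq:class}, we round $\kappa$ up to an integer, and $c,C>0$ depend only on $\kappa$. We write $\|\xi\|_2:=(\E|\xi|^2)^{1/2}$.

Call a random vector \emph{regular} if its density is proportional to $e^{-U}$ with $\nabla^2U\succeq I/\kappa$. Its law satisfies the log-Sobolev inequality and the Poincar\'e inequality $\Var f\leq\kappa\E|\nabla f|^2$. By \citet{bg} and \citet{ov}, it also satisfies
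\begin{align}
\E e^{f-\E f}&\leq\E e^{\kappa|\nabla f|^2},\label{eq:grad}\\
\E e^{f}&\leq e^{\E f'}\quad\text{for functions with } f(a)\leq f'(a')+\tfrac1{2\kappa}|a-a'|^2\text{ for all }a,a'.\label{eq:inf}
\end{align}
Applying \eqref{eq:inf} to $\lambda|\Gamma|^2$ and $2\lambda|\Gamma|^2$, for a Lipschitz map $\Gamma$, gives
\begin{equation}\label{eq:square}
\E e^{\lambda|\Gamma|^2}\leq e^{2\lambda\E|\Gamma|^2},\qquad0\leq\lambda\leq\frac1{4\kappa\,\mathrm{Lip}(\Gamma)^2}.
\end{equation}
By finite-dimensional approximation, \eqref{eq:square} extends to functions of Brownian motion that are Lipschitz for the Cameron--Martin norm.

For $t\in[0,1)$, put $\sigma:=\sqrt{1-t}$. With $w\sim\gN(0,I)$, define
$$F(t,y):=\log\E e^{-\Psi(y+\sigma w)},\qquad u:=\nabla_yF,\qquad A:=\nabla_y^2F.$$
Given a point $x$, which we call the \emph{anchor}, let
\begin{equation}\label{eq:yz}
y:=tx+\sigma\sqrt t\,w,\qquad z:=\frac{x-y}\sigma=\sigma x-\sqrt t\,w,\qquad\zeta:=z-\sigma u(t,y).
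\end{equation}
Suppose $x\sim\pi$. Completing the square shows that, given $y$, the density of $z$ is proportional to $e^{-U_y}$, where
$$U_y(z):=\tfrac12|z|^2+\Psi(y+\sigma z).$$
The Hessian $tI+\sigma^2\nabla^2V$ of $U_y$ lies between $I/\kappa$ and $\kappa I$. Thus $(x,w)$ is regular, and so is $z$ given $y$. Differentiating $F$, with $z$ or with $y+\sigma z$ as the variable of integration, gives
\begin{align*}
u&=-\E[\nabla\Psi(x)\mid y]=\E[z\mid y]/\sigma,\\
A&=\Cov(\nabla\Psi(x)\mid y)-\E[\nabla^2\Psi(x)\mid y]=(\Cov(z\mid y)-I)/\sigma^2.
\end{align*}
In particular $\E[\zeta\mid y]=0$. We also have
\begin{equation}\label{eq:uA}
\|A\|_\op\leq C,\qquad\E|u|^2+\E\|A\|^2\leq C\gE,\qquad\sigma\|\partial_eA\|\leq C\quad\text{for }|e|=1.
\end{equation}
The first two bounds hold because $\Cov(\nabla\Psi(x)\mid y)$ has operator norm at most $C$, by the Poincar\'e inequality, and trace at most $\E[|\nabla\Psi(x)|^2\mid y]$. For the third, let $M$ be symmetric. Then
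$$\partial_e\tr\big(M\,\Cov(z\mid y)\big)=-\Cov\big(\zeta^\top M\zeta,\;e\cdot\nabla\Psi(y+\sigma z)\mid y\big),$$
which is at most $C\sigma\|M\|$ in absolute value, by the Cauchy--Schwarz and Poincar\'e inequalities.

The following known identity holds at every anchor.

\begin{proposition}\label{prop:identity}
Let $g(t,x):=\E_w[\,|u|^2/2-u\cdot z/\sigma\,]$. For every $x\in\R^d$,
$$\log p(\vv)=-\Psi(x)+\int_0^1g(t,x)\,dt.$$
\end{proposition}
\begin{proof}
The function $F$ is smooth for $t<1$ and solves $\partial_tF+\frac12\Delta F+\frac12|u|^2=0$. It extends continuously by $F(1,\cdot)=-\Psi$, and $F(0,0)=\log p(\vv)$. Realize $y=y_t$ as a Brownian bridge from $0$ to $x$, so that $dy=(z/\sigma)\,dt+dB$. It\^o's formula gives
$$dF=(u\cdot z/\sigma-|u|^2/2)\,dt+u\cdot dB.$$
Since $u$ grows at most linearly in $y$, uniformly in $t$, we may integrate and take expectations.
\end{proof}

To remove the factor $1/\sigma$, substitute $t=1-r^4$, so that $\sigma=r^2$. The integral becomes $\int_0^1f(r,x)\,dr$, where
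$$f(r,x):=4r^3g(t,x)=2r\,\E_w[\,\sigma|u|^2-2z\cdot u\,].$$
We approximate it by the midpoint rule with nodes $r_j:=(j-\frac12)/J$.

\begin{proposition}\label{prop:quad}
Let $x\sim\pi$ and $Q:=\frac1J\sum_{j=1}^Jf(r_j,x)-\int_0^1f(r,x)\,dr$. Then
$$\log\E e^{\lambda Q}\leq C(|\lambda|+\lambda^2)\,\gE/J^2\qquad\text{for }|\lambda|\leq cJ.$$
\end{proposition}

The idea is to use second-order accuracy for the mean of $Q$ and first-order accuracy for its fluctuation.

\begin{proof}
Along the bridge, $d(z/\sigma)=-dB/\sigma^2$ and $du=(A\zeta/\sigma)\,dt+A\,dB$. It\^o's formula gives
$$\sigma^2\partial_tg=\E_w\big[\sigma^2\|A\|^2/2+\tr A-\zeta^\top A\zeta\big].$$
Let $\Xi:=\zeta^\top A\zeta-\E[\zeta^\top A\zeta\mid y]$. The conditional mean equals $\tr A+\sigma^2\|A\|^2$, so
\begin{equation}\label{eq:g}
\sigma g=-\E_w\big[\sigma|u|^2/2+\zeta\cdot u\big],\qquad
\sigma^2\partial_tg=-\E_w\big[\sigma^2\|A\|^2/2+\Xi\big].
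\end{equation}
Also $\partial_rf=12\sigma g-16\sigma^3\partial_tg$.

Consider first the mean. By \eqref{eq:uA}, $\E g=-\frac12\E|u|^2$ and $\partial_t\E g=-\frac12\E\|A\|^2$ are bounded by $C\gE$. From $dA=\sum_i\partial_iA\,(dB_i+\zeta_i\,dt/\sigma)-A^2dt$ and $\E[\zeta\mid y]=0$, we get
$$\frac d{dt}\E\|A\|^2=\sum_i\E\|\partial_iA\|^2-2\E\tr A^3\geq-C\gE.$$
So $\E\|A\|^2+C\gE t$ is nondecreasing and bounded by a constant times $\gE$. It follows that $\partial_r\E f$ has total variation at most $C\gE$. The midpoint error on one cell is at most $J^{-2}$ times the oscillation of the derivative on it, and hence $|\E Q|\leq C\gE/J^2$.

Next, each of
$$T=|u|^2,\qquad T=\sigma^2\|A\|^2,\qquad T=\zeta\cdot u,\qquad T=\sigma\Xi$$
satisfies $\log\E e^{\lambda(T-\E T)}\leq C\lambda^2\gE$ for $|\lambda|\leq c$. Indeed, $u$ and $\sigma A$ are $C$-Lipschitz in $(x,w)$, so the first two cases follow from \eqref{eq:grad} and \eqref{eq:square}. In the last two cases, the same inequalities applied given $y$ bound $\E[e^{\lambda T}\mid y]$ by $e^{C\lambda^2|u|^2}$ and $e^{C\lambda^2\sigma^2\|A\|^2}$, and we apply \eqref{eq:square} once more. By \eqref{eq:g} and the inequalities of Jensen and H\"older, $T=\partial_rf$ satisfies the same bound.

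Finally, integration by parts gives $Q-\E Q=\int_0^1\omega(r)(\partial_rf-\E\partial_rf)\,dr$ for a deterministic $\omega$ with $|\omega|\leq1/J$. Jensen's inequality in $r$ completes the proof.
\end{proof}

\section{Bounding the gap via coupled chains}\label{sec:upper}

It remains to estimate the denoiser $u$ and to draw the anchor. We use the same chain for both.

Let $U$ be a potential with $I/\kappa\preceq\nabla^2U\preceq\kappa I$, and put $b(z):=\nabla U(z)-z$. Let $B$ be a two-sided Brownian motion. Let $O$ and $H$ be the stationary solutions of
$$dO=-O\,ds+\sqrt2\,dB,\qquad dH=-\nabla U(H)\,ds+\sqrt2\,dB.$$
By contraction, both are functions of the past increments of $B$. The semigroup $P_s$ of $H$ is self-adjoint, so for a Lipschitz map $\Gamma$,
\begin{equation}\label{eq:dirichlet}
\|\Gamma(H_\eta)-\Gamma(H_0)\|_2^2=2\langle\Gamma,(I-P_\eta)\Gamma\rangle\leq2\eta\,\E\|\nabla\Gamma(H_0)\|^2,
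\end{equation}
and the left side is nondecreasing in $\eta$.

A step of size $\eta$ integrates the Gaussian part exactly:
\begin{equation}\label{eq:step}
\xi_{s+\eta}=O_{s+\eta}+e^{-\eta}(\xi_s-O_s)-\eta'\,b(\xi_s),\qquad\eta':=1-e^{-\eta}.
\end{equation}
The \emph{level-$\ell$ chain} $\xi^\ell$ starts at $O_{-T}$ at time $-T$, where $T:=8\kappa(\ell+1)$. It runs until time $0$ in $\ell+1$ epochs of duration $8\kappa$, with step size $\eta_i:=2^{-i}/\kappa$ in epoch $i=0,\dots,\ell$. It makes at most $C2^\ell$ evaluations.

Step \eqref{eq:step} is the map $\xi\mapsto\xi-\eta'\nabla U(\xi)$, which contracts by $1-\eta'/\kappa$, followed by Gaussian noise of variance at most $2\eta'$. The chain is therefore $C$-Lipschitz in its standardized Gaussian inputs, uniformly in $\ell$.

\begin{proposition}\label{prop:chain}
Let $\gamma(\eta):=\eta\|b(H_0)\|_2+\sqrt\eta\,\|b(H_\eta)-b(H_0)\|_2$. At every grid time $s$ of the last epoch, $\|\xi^\ell_s-H_s\|_2\leq C\gamma(\eta_\ell)$.
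\end{proposition}

The proof adapts the corrector argument of \citet{pw} to the step \eqref{eq:step}.

\begin{proof}
Consider an epoch with step size $\eta$. We have $\xi_{s+\eta}-H_{s+\eta}=(I-\eta'S_s)(\xi_s-H_s)+e_s$, where $S_s$ is the average of $\nabla^2U$ on the segment from $H_s$ to $\xi_s$, and
$$e_s:=\int_0^\eta e^{a-\eta}\big(b(H_{s+a})-b(H_s)\big)\,da.$$
Obtain $\psi$ from $b$ by applying, to the negative generator of $H$, the spectral multiplier
$$\lambda\mapsto\int_0^\eta e^{a-\eta}\,\frac{1-e^{-\lambda a}}{1-e^{-\lambda\eta}}\,da\in[0,\eta].$$
The conditional mean of $e_s$ given the past is $(P_\eta-I)\psi(H_s)$. So $m_s:=e_s-\psi(H_{s+\eta})+\psi(H_s)$ is a martingale difference. The bound on the multiplier and the identity in \eqref{eq:dirichlet} give
$$\|\psi(H_s)\|_2\leq\eta\|b(H_0)\|_2,\qquad\|m_s\|_2\leq2\eta\|b(H_\eta)-b(H_0)\|_2.$$
The corrected error $\rho_s:=\xi_s-H_s-\psi(H_s)$ satisfies $\rho_{s+\eta}=\rho_s-\eta'S_s(\rho_s+\psi(H_s))+m_s$. Since $0\preceq\eta'S\preceq I$,
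$$|\rho-\eta'S(\rho+\psi)|^2\leq|\rho|^2-\eta'\rho^\top S\rho+\eta'\psi^\top S\psi.$$
Using $\eta'\geq\eta/2$, we obtain
$$\|\rho_{s+\eta}\|_2^2\leq\Big(1-\frac\eta{2\kappa}\Big)\|\rho_s\|_2^2+C\eta\,\gamma(\eta)^2.$$
Thus, after time $a$ within the epoch, $\|\xi-H\|_2$ is at most $e^{-a/(4\kappa)}$ times its value at the start of the epoch, plus $C\gamma(\eta)$.

The initial error is at most $\|b(H_0)\|_2\leq\kappa\gamma(\eta_0)$, because $O_s-H_s=\int_{-\infty}^se^{a-s}b(H_a)\,da$. A full epoch contracts by $e^{-2}$, while $\gamma(2\eta)\leq2\sqrt2\,\gamma(\eta)$. Summing the geometric series proves the claim.
\end{proof}

Fix $t$ and take $U=U_y$. Define
$$\hat u_\ell:=-\nabla\Psi(y+\sigma\xi^\ell_0),\qquad\hat u_{-1}:=0,\qquad u_\ell(y):=\E[\hat u_\ell\mid y],$$
with the same $B$ at all levels. Put $D:=\hat u_\ell-\hat u_{\ell-1}$ and $\bar D:=u_\ell-u_{\ell-1}$. By contraction, $\hat u_\ell$ and $h_s:=y+\sigma H_s$ are $C$-Lipschitz in $y$ for fixed $B$. With norms taken over $B$ only, let
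$$\eps_\ell(y):=2^{-\ell}\|\nabla\Psi(h_0)\|_2+2^{-\ell/2}\|\nabla\Psi(h_{\eta_\ell})-\nabla\Psi(h_0)\|_2.$$
If $x\sim\pi$ in \eqref{eq:yz}, then $h_0\sim\pi$. So, using \eqref{eq:dirichlet},
\begin{equation}\label{eq:eps}
\mathrm{Lip}(\eps_\ell)\leq C2^{-\ell/2},\qquad\E\,\eps_\ell(y)^2\leq C4^{-\ell}\gE.
\end{equation}
Given $y$, the mean of $-\nabla\Psi(h_0)$ is $u$. Proposition~\ref{prop:chain} therefore gives
\begin{equation}\label{eq:small}
|u_\ell-u|+|u_{\ell-1}-u|+\E[\,|D|^2\mid y]^{1/2}\leq C\eps_\ell(y).
\end{equation}

The Jacobian of $\bar D$ is also small. By \eqref{eq:step}, $D$ depends on $(y,B)$ only through the path $y+\sigma O$ on $[-T,0]$. Moving $y$ by $\sigma e$ is thus the same as adding $e$ to $O_{-T}$ and the drift $e/\sqrt2$ to $B$. Gaussian integration by parts gives
$$\sigma\nabla_y\bar D=\E\Big[D\,\big(O_{-T}+(B_0-B_{-T})/\sqrt2\big)^\top\,\Big|\,y\Big].$$
The second factor has law $\gN(0,(1+T/2)I)$. By Bessel's inequality,
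\begin{equation}\label{eq:jac}
\sigma\|\nabla_y\bar D\|\leq C\sqrt{\ell+1}\;\eps_\ell(y).
\end{equation}

Let primes denote the same quantities for an independent Brownian motion $B'$ and the same $y$. Our estimate of $\sigma|u|^2-2z\cdot u$ at level $\ell$, and its increment, are
$$\Phi_\ell:=\sigma\,\hat u_\ell\cdot\hat u'_\ell-z\cdot(\hat u_\ell+\hat u'_\ell),\qquad\Delta_\ell:=\Phi_\ell-\Phi_{\ell-1}.$$

\begin{proposition}\label{prop:level}
Let $x\sim\pi$. If $K\geq1$ and $K\lambda^2\leq c$, then
$$\log\E\Big[\,\E\big[e^{\lambda(\Delta_\ell-\E[\Delta_\ell\mid x])}\,\big|\,x\big]^K\Big]\leq CK\lambda^2(\ell+1)4^{-\ell}\gE.$$
\end{proposition}

In words, $K$ increments that share an anchor concentrate as if they were independent. The main idea is to condition twice. Given $x$, we bound the fluctuation by a quadratic quantity. Given $y$, we use that $\zeta$ is centered with bounded covariance, so that its length, of order $\sqrt d$, never appears.

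\begin{proof}
We have
$$\Delta_\ell=D\cdot(\sigma\hat u'_\ell-z)+D'\cdot(\sigma\hat u_{\ell-1}-z).$$
By H\"older's inequality, the claimed bound is preserved, up to constants, under sums of boundedly many terms. The two products are treated identically, so consider $D\cdot\nu$ with $\nu:=\sigma\hat u'_\ell-z$. Put $\bar\nu:=\sigma u_\ell-z$ and $\eps:=\sqrt{\ell+1}\,\eps_\ell(y)$.

Given $y$, the vector $\nu$ is independent of $D$. It is a $C$-Lipschitz function of a regular vector, namely $z$ together with the Gaussian inputs of the primed chain. Both $\nu$ and $\bar\nu$ have conditional mean $\nu_0:=\sigma(u_\ell-u)$, and $|\nu_0|\leq C\eps$ by \eqref{eq:small}. Split $D\cdot\nu-\E[D\cdot\nu\mid x]$ into
$$T_1:=(D-\bar D)\cdot\nu,\qquad T_2:=\bar D\cdot(\nu-\bar\nu),\qquad T_3:=\bar D\cdot\bar\nu-\E[\bar D\cdot\bar\nu\mid x].$$
For each $i$ we will find $R_i$ with
\begin{equation}\label{eq:R}
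\E[e^{\lambda T_i}\mid x]\leq\E[e^{R_i}\mid x],\qquad\E[e^{KR_i}\mid y]\leq e^{CK\lambda^2\eps^2}.
\end{equation}
This suffices. Jensen's inequality then gives $\E\big[\E[e^{\lambda T_i}\mid x]^K\big]\leq\E e^{CK\lambda^2\eps^2}$, and we conclude by \eqref{eq:square} and \eqref{eq:eps}.

For $T_1$, let $\Lambda(a):=\log\E[e^{a\cdot(D-\bar D)}\mid y]$ and $R_1:=\Lambda(\lambda\nu)$. The first part of \eqref{eq:R} is an equality. The function $\Lambda$ is convex, and $\Lambda(a)\leq C|a|^2$ by \eqref{eq:grad}. Hence, for any two values $\nu$ and $\tilde\nu$,
$$K\Lambda(\lambda\nu)\leq\tfrac K2\Lambda\big(2\lambda(\tilde\nu-\nu_0)\big)+CK\lambda^2\big(|\nu-\tilde\nu|^2+\eps^2\big).$$
Since $K\lambda^2\leq c$, we can apply \eqref{eq:inf} given $y$:
$$\log\E[e^{KR_1}\mid y]\leq\tfrac K2\,\E\big[\Lambda(2\lambda(\nu-\nu_0))\mid y\big]+CK\lambda^2\eps^2.$$
By Jensen's inequality, then \eqref{eq:grad} for $\nu$, then \eqref{eq:square} for $D$, the last expectation is at most
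$$\log\E\big[e^{2\lambda(\nu-\nu_0)\cdot(D-\bar D)}\mid y\big]\leq\log\E\big[e^{C\lambda^2|D-\bar D|^2}\mid y\big]\leq C\lambda^2\eps^2.$$

For $T_2$, apply \eqref{eq:grad} to the inputs of the primed chain. This gives \eqref{eq:R} with $R_2:=C\lambda^2|\bar D|^2$.

For $T_3$, apply \eqref{eq:grad} in $w$ with $x$ fixed. Since $\bar\nu$ is $C$-Lipschitz in $w$, we may take
$$R_3:=C\lambda^2\big(|M^\top\bar\nu|^2+|\bar D|^2\big),\qquad M:=\sigma\nabla_y\bar D.$$
The matrix $M$ depends only on $y$. It satisfies $\|M\|_\op\leq C$, and $\|M\|\leq C\eps$ by \eqref{eq:jac}. Given $y$, the vector $M^\top\bar\nu$ is $C$-Lipschitz in $z$, with second moment at most $\kappa\|M\|^2+C|\nu_0|^2\leq C\eps^2$. Now \eqref{eq:square} gives \eqref{eq:R}.
\end{proof}

The anchor need not be exact. The next proof uses coupling by change of measure \citep{atw}.

\begin{proposition}\label{prop:anchor}
There is $P=P(\kappa)\geq2$ such that the level-$\ell$ chain for $U=V$ satisfies, for every measurable $\varphi\geq0$,
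$$\E\varphi(\xi^\ell_0)\leq e^{C2^{-\ell}\gE}\,(\E_\pi\varphi^P)^{1/P}.$$
\end{proposition}
\begin{proof}
Here $b=\nabla\Psi$. Let $\eta=\eta_\ell$, and let $\underline s$ be the last grid time up to $s$. Interpolate the chain by $d\xi_s=-(\xi_s+b(\xi_{\underline s}))\,ds+\sqrt2\,dB_s$. By Proposition~\ref{prop:chain} and \eqref{eq:dirichlet}, $\|\xi_s-H_s\|_2\leq C\eta\sqrt\gE$ at the grid times in $[-1,0]$. Integrating the difference of the drifts over one step extends this to all $s\in[-1,0]$.

Put $\rho:=H_{-1}-\xi_{-1}$ and $\tilde H_s:=\xi_s-s\rho$. Then $\tilde H_{-1}=H_{-1}\sim\pi$ and $\tilde H_0=\xi_0$. Moreover,
$$d\tilde H=-\nabla V(\tilde H)\,ds+\sqrt2\,(dB+\beta\,ds),\qquad\sqrt2\,\beta_s:=b(\tilde H_s)-b(\xi_{\underline s})-(1+s)\rho.$$
Comparing with $b(H_s)-b(H_{\underline s})$ and using \eqref{eq:dirichlet} gives $\|\beta_s\|_2^2\leq C\eta\gE$. By contraction, $\beta_s$ is $C$-Lipschitz in $B$ for the Cameron--Martin norm. So \eqref{eq:square} gives
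\begin{equation}\label{eq:beta}
\sup_{-1\leq s\leq0}\E e^{c|\beta_s|^2}\leq e^{C\eta\gE}.
\end{equation}
Novikov's condition therefore holds on short subintervals, and $\Theta:=\exp(-\int_{-1}^0\beta\cdot dB-\frac12\int_{-1}^0|\beta|^2ds)$ has mean one. By Girsanov's theorem, $\xi_0\sim\pi$ under the measure with density $\Theta$.

Let $a:=1/(P-1)$. The inequalities of H\"older and Cauchy--Schwarz give
$$\E\varphi(\xi_0)\leq(\E_\pi\varphi^P)^{1/P}(\E\Theta^{-a})^{1-1/P},\qquad
\E\Theta^{-a}\leq\Big(\E e^{(2a^2+a)\int_{-1}^0|\beta|^2ds}\Big)^{1/2}.$$
Choose $P$ so that $2a^2+a\leq c$, and apply Jensen's inequality in $s$ and \eqref{eq:beta}.
\end{proof}

We can now define the estimator. Fix an integer $L$, and put
$$J:=2^L,\qquad n:=J^2,\qquad n_\ell:=\lceil2^{-3\ell/2}J\rceil.$$
Draw the anchor $x$ from the level-$2L$ chain for $V$. For each node $t_j=1-r_j^4$ and each $\ell\leq L$, compute $n_\ell$ copies $\Delta_\ell^{j,i}$ of $\Delta_\ell$, with this anchor and fresh $(w,B,B')$. Return
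$$Y:=-\Psi(x)+\sum_{\ell=0}^L\sum_{j=1}^J\frac{2r_j}{Jn_\ell}\sum_{i=1}^{n_\ell}\Delta_\ell^{j,i}.$$
The number of evaluations is at most $Cn+CJ\sum_{\ell\leq L}n_\ell2^\ell\leq Cn$. Computing $Y$ does not require knowing $\gE$, and involves no accept--reject step.

\begin{proposition}\label{prop:mgf}
There are $L_0$ and $C_0$, depending only on $\kappa$, such that for $L\geq L_0$,
$$\E e^{\pm(Y-\log p(\vv))}\leq e^{C_0\gE/n}.$$
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:anchor} to $\varphi(x)=\E[e^{\pm(Y-\log p(\vv))}\mid x]$. By Jensen's inequality, it suffices to prove $\log\E e^{\pm P(Y-\log p(\vv))}\leq C\gE/n$ when $x\sim\pi$.

Put $\mu:=u_L-u$. The conditional means of the increments telescope, and
$$\E[\Phi_L\mid x,w]-(\sigma|u|^2-2z\cdot u)=\sigma|\mu|^2-2\zeta\cdot\mu.$$
Proposition~\ref{prop:identity} therefore gives
$$Y-\log p(\vv)=Q+Q'+\sum_{\ell=0}^LS_\ell,\qquad
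Q':=\frac1J\sum_{j=1}^J2r_j\,\E_w\big[\sigma|\mu|^2-2\zeta\cdot\mu\big]_{t=t_j},$$
where $S_\ell$ is the level-$\ell$ part of $Y$ minus its mean given $x$. By H\"older's inequality, it is enough to bound the exponential moments of the three terms at $\lambda=\pm3P$. Proposition~\ref{prop:quad} does this for $Q$, once $L$ is large.

For $Q'$, inequalities \eqref{eq:grad} and \eqref{eq:small} give
$$\E\big[e^{2r_j\lambda(\sigma|\mu|^2-2\zeta\cdot\mu)}\mid y\big]\leq e^{C\eps_L(y)^2}.$$
By \eqref{eq:eps}, the Lipschitz constant of $\eps_L$ is small for large $L$, so \eqref{eq:square} applies. Jensen's inequality yields $\log\E e^{\lambda Q'}\leq C\gE/n$.

Given $x$, the sum $S_\ell$ has $K_\ell:=Jn_\ell$ independent terms, with coefficients at most $2/K_\ell$. H\"older's inequality in $x$ and Proposition~\ref{prop:level} give
$$\log\E e^{aS_\ell}\leq Ca^2(\ell+1)4^{-\ell}\gE/K_\ell\qquad\text{for }a^2\leq cK_\ell.$$
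Apply H\"older's inequality across levels with exponents $(\ell+1)(\ell+2)$, whose reciprocals sum to less than one. The condition on $a$ holds for large $L$, since $K_\ell\geq2^L$. Using $K_\ell\geq2^{-3\ell/2}n$, we get
$$\log\E e^{\lambda\sum_\ell S_\ell}\leq\frac{C\gE}n\sum_{\ell\geq0}(\ell+2)^32^{-\ell/2}\leq\frac{C\gE}n.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $N$ is below a constant, use the ELBO. Its gap is at most $\frac\kappa2\E_q|\nabla\Psi|^2$, by the log-Sobolev inequality for $\pi$. This is at most $C\gE$, since $\nabla\Psi$ is $\kappa$-Lipschitz and $(O_0,H_0)$ couples $q$ and $\pi$ with $\|O_0-H_0\|_2^2\leq\gE$.

Otherwise, take the largest $L$ for which $Y$ costs at most $N-2$ evaluations. Then $L\geq L_0$ and $n\geq cN$. By Proposition~\ref{prop:mgf} and Jensen's inequality,
$$X:=\exp(Y-C_0\gE/n)$$
is valid and has gap at most $2C_0\gE/n$.

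It remains to make it unbiased. One evaluation at $0$ places $V$ between two known quadratics. This gives known bounds $0<m_0\leq p(\vv)\leq m_1$, and a Gaussian proposal whose likelihood ratio is at most $m_1$. Put
$$m_2:=(1+n/\gE)\,m_1,\qquad X_0:=\min(e^{-\gE/n}X,\;m_2).$$
The gap increases by at most $\gE/n+\E X/m_2\leq2\gE/n$, and $\delta:=(p(\vv)-\E X_0)/m_2$ has a known positive lower bound.

We can toss coins with success probabilities $p(\vv)/m_2$ and $\E X_0/m_2$, and hence one with probability $(1-\delta)/2$. \citet{np} show how to turn an $a$-coin into a $2a$-coin when $a\leq\frac12-\eps$, with an expected number of tosses bounded in terms of $\eps$. So we can generate a Bernoulli variable $Z$ with mean $\delta$, at a known finite bound on the expected cost. With a small probability $\vartheta$, generate $Z$ and add $m_2Z/\vartheta$ to $X_0$. The result is unbiased and at least $X_0$. For small enough $\vartheta$, the extra expected cost is at most one.
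\end{proof}

\section{Bounding the gap from below via a hidden trace}\label{sec:lower}

We now encode a large random matrix in the model. Shifting the matrix by a multiple of the identity changes the evidence, but one evaluation reveals only one matrix--vector product. The information bound for such products is standard \citep{simchowitz,jiang}. The use of a quadratic form in a feature map is suggested by the squared kernels of \citet{hinrichs}.

In this section, constants depend on $\kappa$ and $k$, the dimension $d$ is large, and $0<\gE\leq d$. Let $\phi(h):=(h/|h|)^{\otimes k}$, a unit vector in $\R^{d^k}$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ below $1/8$ and $1$ above $1/4$. For a symmetric matrix $M$ of order $d^k$, define
$$V_M(h):=\tfrac12|h|^2+2\alpha\,\chi\big(\kappa|h|^2/d\big)\,\phi(h)^\top M\phi(h),\qquad\theta(M):=\log\int e^{-V_M}.$$
Here $\alpha:=c_0\sqrt\gE$ for a small constant $c_0\leq1$. Let $G$ be the Gaussian symmetric matrix with density proportional to $e^{-\|G\|^2/4}$.

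\begin{proposition}\label{prop:family}
There is a convex set $\gK$ with $\sP(G\notin\gK)\leq e^{-d}$ such that the following hold for $0\leq\tau\leq\sqrt d$.
\begin{enumerate}
\item[(i)] If $M\in\gK$, then $V_{M+\tau I}$ belongs to $\gC(d,\kappa,\gE)$ and has its minimum at $0$. Moreover, $\theta(M+\tau I)\leq\theta(M)-\alpha\tau$.
\item[(ii)] On $\gK$, the function $\theta$ is $C\alpha d^{-k/2}$-Lipschitz for the Frobenius norm.
\item[(iii)] Let $\sP_\tau$ be the law of the transcript of an algorithm that makes at most $N'$ evaluations of $V_{G+\tau I}$. Then $\mathrm{KL}(\sP_0\,\|\,\sP_\tau)\leq N'\tau^2/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\|M\|_*$ be the supremum of $|(a_1\otimes\dots\otimes a_k)^\top M(a_{k+1}\otimes\dots\otimes a_{2k})|$ over unit vectors $a_i\in\R^d$. Restricting the $a_i$ to a $1/(4k)$-net loses at most a factor of two, and leaves at most $(1+8k)^{2kd}$ terms. For $M=G$, each term is Gaussian with variance at most $2$. By a union bound, $\gK:=\{\|M\|_*\leq C\sqrt d\}$ has the required probability. Note that $\|I\|_*=1$.

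(i) The function $h\mapsto\chi(\kappa|h|^2)\,\phi(h)^\top M\phi(h)$ is the product of $\chi(\kappa|h|^2)|h|^{-2k}$ and a form of degree $2k$. Its gradient and the operator norm of its Hessian are at most $C\|M\|_*$. After rescaling by $\sqrt d$, the model $V_{M+\tau I}$ satisfies, everywhere,
$$|\nabla\Psi|\leq C\alpha,\qquad\|\nabla^2\Psi\|_\op\leq C\alpha/\sqrt d.$$
Since $\gE\leq d$, this gives \eqref{eq:class} for small $c_0$. The potential is even, so its minimum is at $0$.

Under this posterior, $d=\E[h\cdot\nabla V]\leq\kappa\E|h|^2$ and $\Var|h|\leq\kappa$. For large $d$, it follows that $\E\chi\geq1/2$, where $\chi$ is evaluated at $\kappa|h|^2/d$. Hence $\frac d{d\tau}\theta(M+\tau I)=-2\alpha\E\chi\leq-\alpha$.

(ii) We have $\nabla\theta(M)=-2\alpha\E[\chi\,\phi\phi^\top]$. For independent posterior samples $h$ and $h'$,
$$\|\nabla\theta(M)\|^2\leq4\alpha^2(8\kappa/d)^{2k}\,\E(h\cdot h')^{2k}\leq C\alpha^2d^{-k}.$$
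The last step holds because the posterior is centered and regular, so that $\E(h\cdot h')^{2k}\leq C\E|h'|^{2k}\leq Cd^k$.

(iii) An evaluation at $h$ is determined by $M\phi(h)$, so we may give the algorithm this product. We may also assume that each new query vector $e$ is a unit vector orthogonal to the earlier ones. By rotation invariance and induction, given the past, the compression of $G+\tau I$ to the complement of the earlier queries is a matrix of the same Gaussian type plus $\tau I$. The new information consists of $e^\top(G+\tau I)e\sim\gN(\tau,2)$ and independent standard Gaussians. Each query therefore contributes at most $\tau^2/4$ in the chain rule for the divergence.
\end{proof}

\begin{proposition}\label{prop:test}
Let $s>0$ satisfy $d^{1-k}\leq700\min(s,s^2)/\alpha^2\leq1$. Suppose that, on every model in Proposition~\ref{prop:family}(i), an algorithm makes at most $N$ evaluations in expectation and returns $X$ with
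$$\sP\big(|\log X-\log p(\vv)|\leq s\big)\geq3/4.$$
If $s>1$, suppose also that $\E X\leq p(\vv)$ on these models. Then $N\geq\alpha^2/(625\min(s,s^2))$.
\end{proposition}

Accuracy alone lets us detect the shift with constant error probability, which costs $\alpha^2/s^2$ evaluations. Validity makes one of the error probabilities exponentially small in $s$, and this raises the cost to $\alpha^2/s$.

\begin{proof}
Put $\tau:=5s/\alpha$. Since $\alpha^2\leq d$, the assumptions give $\tau\leq\sqrt d$ and $s\leq d/3$. Let $\bar\theta:=\E[\theta(G)\mid G\in\gK]$. Gaussian concentration is preserved by conditioning on a convex set. By (ii) and $s^2\geq\alpha^2d^{1-k}/700$, we have for large $d$
$$\sP\big(G\in\gK,\ |\theta(G)-\bar\theta|\leq s\big)\geq0.99,\qquad\E\big[e^{\theta(G)-\bar\theta}\mid G\in\gK\big]\leq2.$$
Let $E$ be the event that the algorithm stops within $20N$ evaluations and returns $\log X\geq\bar\theta-2s$. By Markov's inequality, $\sP_0(E)\geq0.99\,(\frac34-\frac1{20})\geq\frac23$. By (i), $\sP_\tau(E)\leq\frac14+0.01\leq\frac13$. For the transcripts stopped after $20N$ evaluations, Pinsker's inequality gives $\mathrm{KL}(\sP_0\,\|\,\sP_\tau)\geq1/5$.

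If $s>1$, Markov's inequality for $X$ gives the stronger bound
$$\sP_\tau(E)\leq e^{-d}+e^{2s-\bar\theta}\,\E\big[e^{\theta(G)-5s}\mid G\in\gK\big]\leq3e^{-3s}.$$
By data processing, $\mathrm{KL}(\sP_0\,\|\,\sP_\tau)\geq\frac23(3s-\log3)-\log2\geq s/5$.

In both cases, (iii) yields $\max(1,s)/5\leq5N\tau^2=125Ns^2/\alpha^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Define $s$ by $\min(s,s^2)=\alpha^2/(700N)$. Suppose a valid estimator with budget $N$ has gap at most $\min(s,s^2)/12$ on the whole class. Then $W:=\log X-\log p(\vv)$ satisfies
$$\E[e^W-1-W]\leq\min(s,s^2)/12.$$
The integrand is nonnegative, and at least $\min(s,s^2)/3$ when $|W|>s$. So $\sP(|W|>s)\leq1/4$, and Proposition~\ref{prop:test} gives $N\geq700N/625$, a contradiction. Hence the gap exceeds $c_0^2\gE/(8400N)$ for some model.
\end{proof}

Thus $N$ evaluations can divide the worst-case gap of the ELBO by a factor of order $N$, and by no more. When $q$ is merely centered at the mode, this settles the dependence on the dimension. In the range $N\geq d$, it also closes the distance between the upper and lower bounds of \citet{ge} at fixed conditioning, with no logarithmic factor.

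\begin{corollary}
Fix $\kappa>1$ and $m\geq1$. Consider all models on $\R^d$ with $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$ and $\nabla V(0)=0$. For large $d$, with constants depending only on $\kappa$ and $m$:
\begin{enumerate}
\item[(i)] For $1\leq N\leq d^m$, the smallest worst-case gap of an unbiased estimator with budget $N$ is $\Theta(d/N)$.
\item[(ii)] For $d^{-m}\leq\eps\leq1$, the number of evaluations needed to estimate $\log p(\vv)$ within $\eps$, with probability $3/4$, is $\Theta(d/\eps^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
These models satisfy $|\nabla\Psi(h)|\leq\kappa|h|$ and $\E_\pi|h|^2\leq\kappa d$, so they lie in $\gC(d,\kappa,2\kappa^3d)$. They include the models of Proposition~\ref{prop:family}(i) with $\gE=d$. The proof of Theorem~\ref{thm:main} therefore gives (i).

For (ii), Proposition~\ref{prop:mgf} implies $\E(Y-\log p(\vv))^2\leq2(e^{Cd/n}-1)$, so $n$ of order $d/\eps^2$ suffices. The lower bound is Proposition~\ref{prop:test} with $s=\eps$ and $k\geq2m+2$.
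\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Arnaudon et~al.(2006)]{atw}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bulletin des Sciences Math\'ematiques}, 130, 2006.

\bibitem[Bobkov and G\"otze(1999)]{bg}
S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{Journal of Functional Analysis}, 163, 1999.

\bibitem[Burda et~al.(2016)]{burda}
Y.~Burda, R.~Grosse, and R.~Salakhutdinov. Importance weighted autoencoders. In \emph{ICLR}, 2016.

\bibitem[Chen et~al.(2026)]{cloud}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.

\bibitem[Chib(1995)]{chib}
S.~Chib. Marginal likelihood from the Gibbs output. \emph{Journal of the American Statistical Association}, 90, 1995.

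\bibitem[Domke and Sheldon(2018)]{domke}
J.~Domke and D.~Sheldon. Importance weighting and variational inference. In \emph{NeurIPS}, 2018.

\bibitem[F\"ollmer(1985)]{follmer}
H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.

\bibitem[Ge et~al.(2020)]{ge}
R.~Ge, H.~Lee, and J.~Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In \emph{STOC}, 2020.

\bibitem[Geffner and Domke(2021)]{geffner}
T.~Geffner and J.~Domke. MCMC variational inference via uncorrected Hamiltonian annealing. In \emph{NeurIPS}, 2021.

\bibitem[Giles(2008)]{giles}
M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem[Giles et~al.(2020)]{giles2}
M.~Giles, M.~Majka, L.~Szpruch, S.~Vollmer, and K.~Zygalakis. Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. \emph{Statistics and Computing}, 30, 2020.

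\bibitem[Grosse et~al.(2013)]{grosse}
R.~Grosse, C.~Maddison, and R.~Salakhutdinov. Annealing between distributions by averaging moments. In \emph{NeurIPS}, 2013.

\bibitem[Guo et~al.(2026)]{guo}
W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

\bibitem[Hinrichs et~al.(2021)]{hinrichs}
A.~Hinrichs, D.~Krieg, E.~Novak, and J.~Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{Journal of Complexity}, 65, 2021.

\bibitem[Huang and Courville(2019)]{note}
C.-W. Huang and A.~Courville. Note on the bias and variance of variational inference. arXiv:1906.03708, 2019.

\bibitem[Huang et~al.(2019)]{hiwae}
C.-W. Huang, K.~Sankaran, E.~Dhekane, A.~Lacoste, and A.~Courville. Hierarchical importance weighted autoencoders. In \emph{ICML}, 2019.

\bibitem[Huang et~al.(2021)]{hlc}
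C.-W. Huang, J.~H. Lim, and A.~Courville. A variational perspective on diffusion-based generative models and score matching. In \emph{NeurIPS}, 2021.

\bibitem[Jiang et~al.(2021)]{jiang}
S.~Jiang, H.~Pham, D.~Woodruff, and Q.~Zhang. Optimal sketching for trace estimation. In \emph{NeurIPS}, 2021.

\bibitem[Klys et~al.(2018)]{klys}
J.~Klys, J.~Bettencourt, and D.~Duvenaud. Joint importance sampling for variational inference. 2018.

\bibitem[Kong et~al.(2023)]{kong}
X.~Kong, R.~Brekelmans, and G.~Ver Steeg. Information-theoretic diffusion. In \emph{ICLR}, 2023.

\bibitem[Maddison et~al.(2017)]{maddison}
C.~Maddison, J.~Lawson, G.~Tucker, N.~Heess, M.~Norouzi, A.~Mnih, A.~Doucet, and Y.~W. Teh. Filtering variational objectives. In \emph{NeurIPS}, 2017.

\bibitem[Nacu and Peres(2005)]{np}
\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15, 2005.

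\bibitem[Neal(2001)]{neal}
R.~Neal. Annealed importance sampling. \emph{Statistics and Computing}, 11, 2001.

\bibitem[OpenAI(2026)]{openai}
OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem[Otto and Villani(2000)]{ov}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173, 2000.

\bibitem[Pedrotti and Whalley(2026)]{pw}
F.~Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

\bibitem[Simchowitz et~al.(2018)]{simchowitz}
M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.

\bibitem[Wu et~al.(2019)]{wu}
M.~Wu, N.~Goodman, and S.~Ermon. Differentiable antithetic sampling for variance reduction in stochastic variational inference. In \emph{AISTATS}, 2019.

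\bibitem[Zhang et~al.(2021)]{dais}
G.~Zhang, K.~Hsu, J.~Li, C.~Finn, and R.~Grosse. Differentiable annealed importance sampling and the perils of gradient noise. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
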